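# Jacobi Method for Sparse Hermitian and Dual Quaternion Hermitian Matrices: Fixed Frobenius Accuracy in a Bounded Number of Parallel Steps

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known worst-case bounds for Jacobi's method require order $n^2$ rotations even for sparse matrices, because of fill-in. We show that a suitable pivot order removes this dependence on the dimension. For every real, complex or quaternion Hermitian matrix with at most $d$ nonzero entries per row, the off-diagonal Frobenius norm can be multiplied by any factor $\eta>0$ in a number of parallel Jacobi steps that depends only on $d$ and $\eta$. Thus $O_{d,\eta}(n)$ rotations suffice, each annihilating its pivot. No assumption is made on the graph or on eigenvalue gaps. For sparse dual quaternion Hermitian matrices whose two parts have norm at most one, a three-step version reaches off-diagonal norm $\eta\sqrt n$ in $O_{d,\eta}(n)$ operations. In contrast, the largest-entry rule needs at least $n^{3/2}/8$ rotations to reach a fixed accuracy on certain matrices with $O(\log n)$ nonzero entries per row, for which our order needs $O(n)$. Our bound on the number of parallel steps is of tower type in $1/\eta$, and order $1/\eta$ steps are necessary.

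## 1. Introduction

Dual quaternion Hermitian matrices encode the relative poses of a group of rigid bodies, and their eigenvalues enter the stability analysis of formation control [15]. Qi and Luo [14] proved that they are unitarily diagonalizable. When each agent communicates with only a few others, these matrices are sparse.

The available eigenvalue algorithms include the power method [6], Rayleigh quotient iteration [9], and a reduction to dual complex matrices [5]. Chen and Zhang [4] and Ding et al. [8] extended Jacobi's method. The paper [4] treats largest-entry pivoting, threshold pivoting, and a three-step method for eigenvalues with equal standard parts. Its iteration bounds contain terms of order $n^2$ whatever the sparsity. Its timings on graph Laplacians also change little with the number of edges.

The situation is the same for real matrices. Largest-entry and random pivots reduce the squared off-diagonal norm by a factor $1-2/(n(n-1))$ per rotation, the latter in expectation [7]. One sweep takes at least $n-1$ parallel steps [2]. Le Magoarou, Gribonval and Tremblay [12] observed that $O(n\log n)$ rotations already give useful approximations for some Laplacians, and Frerix and Bruna [10] studied related factorizations. Shao and Nakatsukasa [16] use diagonal gaps to choose pivots in preconditioned Jacobi methods. Imbrie's multiscale Jacobi method [11] works uniformly in the dimension, but for lattice operators with a strong random diagonal. We know of no earlier pivot strategy proved to need $o(n^2)$ rotations, at every fixed accuracy, on all sparse matrices.

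The difficulty is as follows. If each row has $d$ entries of equal size, one parallel step removes a share of about $1/d$ of the off-diagonal mass. The same step may multiply $d$ by four. The guaranteed shares therefore form a convergent series, and the matrix may become dense before the target is reached. See [13] for a statistical description of the dense regime.

Our key result, Theorem 3.2, gives progress that does not depend on $d$. We first use a small proportion of the indices to push the other diagonal entries apart, while the accumulated transformation stays close to the identity. We then annihilate entries across the new gaps. This second phase is suggested by Step 2 of [4, Algorithm 3], which uses infinitesimal rotations between separated diagonal entries. It also resembles Wegner's flow [17].

Section 2 collects the properties of Jacobi rotations. Section 3 gives the pivot strategy and the dimension-free bounds (Theorems 3.3, 3.4 and 3.6). Section 4 proves the lower bounds. Section 5 contains final remarks.

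## 2. Preliminaries

### 2.1. Dual quaternion matrices

Let $\mathbb F$ be the real numbers, the complex numbers or the quaternions. We write $\|A\|$ for the spectral norm and $\|A\|_F$ for the Frobenius norm, and put
$$|A|_1=\sum_{i,j}|a_{ij}|,\qquad N(A)=\sum_{i\ne j}|a_{ij}|^2 .$$
The *mass* of a set of entries is the sum of their squared moduli. The letter $C$ denotes absolute constants, which may change from line to line. Arithmetic is exact.

A dual Hermitian matrix is $A+B\varepsilon$, where $A$ and $B$ are Hermitian over $\mathbb F$ and $\varepsilon^2=0$. If $X^*=-X$, then $I+X\varepsilon$ is unitary and
$$(I+X\varepsilon)^*(A+B\varepsilon)(I+X\varepsilon)=A+(B+AX-XA)\varepsilon. \tag{2.1}$$

### 2.2. Jacobi rotations

**Definition 2.1.** Let $A$ be Hermitian, with $a=a_{pq}\ne0$ and $\delta=a_{pp}-a_{qq}\ge0$. Put
$$h=\tfrac12\big(\sqrt{\delta^2+4|a|^2}-\delta\big),\quad x=\delta+h,\quad t=|a|/x,\quad c=(1+t^2)^{-1/2},\quad s=ct .$$
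The **Jacobi rotation** with pivot $(p,q)$ is the unitary matrix $G$ that equals the identity except for the block
$$\begin{bmatrix}c&-s\,a/|a|\\ s\,\bar a/|a|&c\end{bmatrix}$$
in rows and columns $p,q$. It replaces $A$ by $G^*AG$. A **parallel step** is a set of Jacobi rotations with pairwise disjoint pivots.

Up to the order of its columns and unit scalar factors, $G$ is the matrix $L(A,p,q)$ of [4]. It annihilates $a_{pq}$ and lowers $N(A)$ by $2|a|^2$. It raises $a_{pp}$ by $h$, lowers $a_{qq}$ by $h$, and fixes the other diagonal entries. Directly from the definition,
$$xh=|a|^2,\qquad h=t|a|,\qquad x\ge\max\{\delta,|a|\},\qquad c^2=\frac{x}{x+h}\ge\frac12 . \tag{2.2}$$

For a unitary matrix $U$, let $\Delta(U)=\|U-I\|_F^2$.

**Proposition 2.2.**

(i) $\Delta(UG)\le\Delta(U)+4s^2+2s(|U_{pq}|+|U_{qp}|)$.

(ii) If $\|A\|\le1$, then $\|U^*AU-A\|_F^2\le4\Delta(U)$.

(iii) A parallel step multiplies $|A|_1$ by at most $2$, and the largest number of nonzero entries in a row by at most $4$.

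(iv) Suppose that the indices are partitioned into groups and every pivot lies within a group. Then the rotations in a group depend only on its principal submatrix, and the mass between groups is unchanged.

*Proof.* We have $\Delta(U)=2n-2\operatorname{Re}\operatorname{tr}U$. Multiplication by $G$ changes the trace by at most $2(1-c)+s(|U_{pq}|+|U_{qp}|)$, and $1-c\le s^2$. This proves (i). Part (ii) follows from $U^*AU-A=(U-I)^*AU+A(U-I)$. For (iii), each row and column of a parallel step has at most two nonzero entries and absolute sum at most $\sqrt2$. Part (iv) follows from the unitary invariance of the Frobenius norm of each block. ∎

## 3. The Sparse Jacobi Eigenvalue Algorithm

### 3.1. An incomplete sweep

The first lemma starts from gaps or entries of size about $g$. It lets one index $p$ lower the diagonal entries of its neighbors by a total much larger than $g$, at a small cost in $\Delta$.

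**Lemma 3.1.** There is an absolute constant $g_0>0$ with the following property. Let $0<g\le g_0$ and $\rho=g^{1/14}$. Let $A$ be Hermitian with $\|A\|\le1$, and let $U$ be unitary. Suppose that an index $p$, a set $Q\not\ni p$ and nonzero numbers $z_q\in\mathbb F$ satisfy
$$\delta_q:=a_{pp}-a_{qq}\ge0,\qquad g\le\delta_q+|z_q|<2g\qquad(q\in Q),$$
$$\rho\le m:=\sum_{q\in Q}|z_q|^2\le1,\qquad \sum_{q\in Q}\operatorname{Re}(a_{pq}\bar z_q)\ge m/2 .$$
Then there is a sequence of Jacobi rotations with distinct pivots $(p,q)$, $q\in Q$, such that

(i) $a_{pp}$ increases by at least $g\rho^{-5}$;

(ii) each $a_{qq}$ decreases by at most $Cg\rho^{-3}$;

(iii) multiplying $U$ on the right by these rotations increases $\Delta(U)$ by at most $C/\rho$.

*Proof.* In this proof $A$ denotes the initial matrix, while $U$ is updated. Let $v$ be the vector with entries $\bar z_q$ on $Q$ and zeros elsewhere, and let $f=Av$.

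At any moment, let $E$ be the total increase of the $p$th diagonal entry, and let $\alpha$ be the product of the cosines used so far. For an unused $q\in Q$, let $b_q$ be the current entry in position $(p,q)$. Put
$$\kappa=\alpha\rho/20,\qquad y_q^2=|z_q|^2+|f_q|^2+|b_q|^2+|U_{pq}|^2+|U_{qp}|^2 .$$
The sum of $y_q^2$ over the unused indices is at most $5$. As long as $E<g\rho^{-5}$, we rotate at an unused $q$ with
$$|b_q|\,|z_q|\ge\kappa y_q^2 . \tag{3.1}$$
Such an index satisfies
$$\kappa|z_q|\le\kappa y_q\le|b_q|\le|z_q|/\kappa . \tag{3.2}$$
We first estimate an arbitrary sequence of such choices. We then show that a further choice is always available.

*The cosines.* Let $\gamma=\rho g/80$. We claim that each rotation satisfies the first inequality below, with $E$ taken before the rotation, and that the second holds at all times:
$$x\ge\max\{E,\gamma\},\qquad \alpha^2\ge\frac{\gamma}{6\max\{E,\gamma\}} . \tag{3.3}$$
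The current gap at an unused $q$ is $\delta_q+E$, so $x\ge E$. Suppose that $E<\gamma$. By induction the earlier rotations had $x\ge\gamma$, so
$$\alpha^{-2}=\prod(1+h/x)\le\exp(E/\gamma)<3 .$$
Hence $\kappa\ge\rho/40$. By (2.2) and (3.2), $x\ge\max\{\delta_q,\kappa|z_q|\}\ge\kappa g/2\ge\gamma$. The rotation that first makes $E\ge\gamma$ has $c^2\ge1/2$. Each later rotation has $c^2\ge E/(E+h)$, and these factors telescope. This proves (3.3).

*The shifts.* By (3.2) and (3.3), each rotation has
$$h=\frac{|b_q|^2}{x}\le\frac{1600\,g^2}{\rho^2\alpha^2x}\le\frac{9600\,g^2}{\rho^2\gamma}=Cg\rho^{-3}.$$
This is (ii). For small $g_0$ it follows that, throughout the process,
$$E\le2g\rho^{-5},\qquad x\le4g\rho^{-5},\qquad \alpha\ge\rho^3/C,\qquad \kappa\ge\rho^4/C . \tag{3.4}$$
Let $W$ be the sum of $y_q^2$ over the used indices, each taken at the time of its use. Since $|b_q|^2=xh$, (3.2) and (3.4) give
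$$W\le C\rho^{-8}\sum xh\le Cg^2\rho^{-18}=C\rho^{10}.$$

*Existence of the next pivot.* Let $u$ be the $p$th column of the product of the rotations made so far. It is a unit vector with $u_p=\alpha$, and its other nonzero entries are at used indices. For unused $q$ we have $b_q=u^*Ae_q$. The restrictions of $v$ and $f$ to the used indices have norm at most $\sqrt W$. Therefore
$$\sum_{q\text{ unused}}\operatorname{Re}(b_q\bar z_q)\ge\operatorname{Re}(u^*f)-\sqrt W\ge\alpha\operatorname{Re}f_p-2\sqrt W\ge\frac{\alpha\rho}{2}-C\rho^5 .$$
By (3.4), the right side is at least $\alpha\rho/4=5\kappa$ when $g_0$ is small. So some unused index satisfies (3.1). Since $Q$ is finite, the process ends with $E\ge g\rho^{-5}$, which is (i).

Finally, $s^2\le\log c^{-2}$ and $sy_q\le t|b_q|/\kappa=h/\kappa$. By Proposition 2.2(i), the increase of $\Delta(U)$ is at most $4\log\alpha^{-2}+CE\rho^{-4}\le C/\rho$. ∎

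We now apply the lemma at a sequence of doubling scales. Let $A^0$ be Hermitian with $\|A^0\|\le1$, and let $0<\lambda\le\mu\le1$ satisfy
$$\sum_{i<j,\ |a^0_{ij}|\ge\lambda}|a^0_{ij}|^2\ge4\mu n . \tag{3.5}$$
Order each pair in this sum as $(p,q)$ with $a^0_{pp}\ge a^0_{qq}$, and give it the *weight* $|a^0_{pq}|^2$.

Split the indices into sets $S_+$ and $S_-$ so that the pairs in $S_+\times S_-$ have total weight at least $\mu n$. A random split achieves this in expectation, and the method of conditional expectations finds such a split. These pairs are initially **active**.

Let $U$ be the accumulated transformation and $A=U^*A^0U$ the current matrix. The **span** of an active pair is
$$\sigma_{pq}=a_{pp}-a_{qq}+|a^0_{pq}| .$$
At scale $g$, with $\rho=g^{1/14}$, an active pair is **short** if $\sigma_{pq}<2g$. Let $Q_p$ be the set of $q$ for which $(p,q)$ is short, and let $m_p$ be the weight of these pairs. The index $p$ is **ready** if
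$$m_p\ge\rho\qquad\text{and}\qquad\sum_{q\in Q_p}\operatorname{Re}\big(a_{pq}\overline{a^0_{pq}}\big)\ge m_p/2 . \tag{3.6}$$

For the second phase put $\beta=\mu/16$. An active pair is **good** if
$$|a_{pq}|\,|a^0_{pq}|\ge\beta y_{pq}^2,\qquad\text{where }y_{pq}^2=|a^0_{pq}|^2+|U_{pq}|^2+|U_{qp}|^2 .$$
Finally let $\omega=(\mu/C_0)^{14}$, where $C_0$ is a sufficiently large absolute constant.

> **Algorithm 1: Incomplete sweep**
>
> **Phase 1 (opening gaps).** For $g=\lambda,2\lambda,4\lambda,\dots$ with $g<\omega$:
>
> 1. While at least $\rho n$ indices are ready, choose a maximal family of ready indices with pairwise disjoint sets $Q_p$. Apply Lemma 3.1 to each, with $z_q=a^0_{pq}$. Deactivate all pairs that contain these indices.
> 2. Deactivate the remaining short pairs.
>
> **Phase 2 (elimination).** Rotate at a maximal family of disjoint good pairs and deactivate them. Repeat until the sum $P$ of the squared moduli of the pivots of this phase exceeds $\mu\beta^2\omega^2n/1536$.

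**Theorem 3.2.** Under (3.5), Algorithm 1 is well defined and takes at most $C\lambda^{-7}$ parallel steps. Its pivots are distinct pairs with $|a^0_{pq}|\ge\lambda$. It ends with
$$N(A)\le N(A^0)-\mu^{31}n/C .$$
In particular, the guaranteed decrease does not depend on $\lambda$.

*Proof.* Rows of $A^0$ have norm at most one, so each index lies in at most $d=\lambda^{-2}$ active pairs. Diagonal entries in $S_+$ only increase, and those in $S_-$ only decrease. Thus the gaps of active pairs stay nonnegative and their spans never decrease.

At the start of scale $g$, every active pair has span at least $g$. For $g=\lambda$ this holds by the choice of the pairs, and afterwards by the deactivation of short pairs. Hence Lemma 3.1 applies to every ready index. Its choices involve only entries of $A$ and $U$ with both indices in $\{p\}\cup Q_p$. The members of a family can therefore be treated in parallel.

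*Phase 1.* Fix a scale $g$. Once $a_{qq}$ has dropped by $g$ during this scale, $q$ lies in no short pair. By Lemma 3.1(ii), its total drop during the scale is at most $Cg\rho^{-3}$. The trace is constant, so Lemma 3.1(i) shows that the lemma is applied at most
$$\frac{Cng\rho^{-3}}{g\rho^{-5}}=C\rho^2n$$
times. By Lemma 3.1(iii), $\Delta(U)$ grows by at most $C\rho n$. The values of $\rho$ increase geometrically, so $\Delta(U)\le C\rho n$ at the end of this scale.

The weight deactivated at this scale has four parts.

- Pairs at indices to which the lemma was applied have weight at most $C\rho^2n$.
- Short pairs at indices that are still ready have weight at most $\rho n$.
- Short pairs at indices with $m_p<\rho$ have weight at most $\rho n$.
- If the second condition in (3.6) fails, the Cauchy–Schwarz inequality gives $m_p\le4\sum_q|a_{pq}-a^0_{pq}|^2$. By Proposition 2.2(ii), these short pairs have total weight at most $16\Delta(U)$.

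The sum of $\rho$ over all scales is at most $C\omega^{1/14}=C\mu/C_0$. So for large $C_0$ we have $\omega\le g_0$, and at the end of Phase 1,
$$\text{active weight}\ge\tfrac34\mu n,\qquad \Delta(U)\le\mu n/64,\qquad \sigma_{pq}\ge\omega\ \text{ for all active pairs}.$$
This also holds if $\lambda\ge\omega$, when Phase 1 is empty.

Each family has at least $\rho n/d^2$ members and takes at most $d$ parallel steps. No index is chosen twice. Hence a scale takes at most $d^3/\rho$ steps, and Phase 1 takes at most $C\lambda^{-7}$.

*Phase 2.* A good pair with current entry $a$ has $|a|\ge\beta y_{pq}\ge\beta|a^0_{pq}|$. Since its span is at least $\omega$, (2.2) gives $x\ge\beta\omega/2$ and $s\le2|a|/(\beta\omega)$. Its rotation increases $\Delta(U)$ by at most
$$4s^2+4sy_{pq}\le24|a|^2/(\beta\omega)^2 ,$$
and deactivates weight at most $|a|^2/\beta^2$.

Until the phase stops, we therefore have $\Delta(U)\le\mu n/32$, and the active weight $w$ is at least $\mu n/2$. Then $\|A-A^0\|_F^2\le w/4$, and
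$$\sum_{\text{active}}|a_{pq}|\,|a^0_{pq}|\ge w-\sqrt w\,\|A-A^0\|_F\ge\mu n/4 .$$
Since $\sum y_{pq}^2\le2n$, the pairs that are not good contribute at most $\mu n/8$ to this sum. Each term is at most one, so there are at least $\mu n/8$ good pairs. A maximal disjoint family contains at least $\mu n/(16d)$ of them.

There are at most $dn/2$ pairs in all, so the phase stops within $8d^2/\mu\le8\lambda^{-5}$ steps. It has then lowered $N$ by $2P\ge\mu^{31}n/C$. ∎

### 3.2. Convergence for sparse Hermitian matrices

Fill-in forces us to lower $\lambda$ from one sweep to the next. By Theorem 3.2, this does not reduce the progress of a sweep.

**Theorem 3.3.** For $\nu\ge1$ and $0<\eta<1$ there is a number $K(\nu,\eta)$ with the following property. Let $A\in\mathbb F^{n\times n}$ be Hermitian with $\|A\|\le1$ and $|A|_1\le\nu n$. Then repeated use of Algorithm 1 reaches a matrix $A'$ with
$$N(A')\le\eta^2n$$
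in at most $K(\nu,\eta)$ parallel steps. If $A$ has at most $d$ nonzero entries per row, the computation takes $O_{d,\eta}(n)$ operations, including the choice of pivots.

*Proof.* Suppose that the current matrix has $N>\eta^2n$ and $|A|_1\le\nu_jn$, where $\nu_0=\nu$. Put $\mu=\eta^2/16$ and $\lambda=\mu/\nu_j$. Entries of modulus below $\lambda$ have mass at most $\lambda\nu_jn=\mu n$, so (3.5) holds.

Algorithm 1 lowers $N$ by at least $\eta^{62}n/C$ in at most $k_j=C(\nu_j/\eta^2)^7$ parallel steps. By Proposition 2.2(iii), we may take $\nu_{j+1}=2^{k_j}\nu_j$. Initially $N\le n$, so at most $C\eta^{-62}$ sweeps occur. Let $K$ be the sum of the corresponding $k_j$.

In the sparse case we may take $\nu=\sqrt d$. All iterates and accumulated transformations have at most $4^Kd$ nonzero entries per row and column. Each test, each greedy choice of a maximal family and each parallel step then costs $O_{d,\eta}(n)$ operations. ∎

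For matrices with boundedly many entries per row, the normalization can be removed.

**Theorem 3.4.** For $d\ge1$ and $0<\eta<1$ there is a number $K'(d,\eta)$ with the following property. For every Hermitian matrix $A$ over $\mathbb F$ with at most $d$ nonzero off-diagonal entries per row, some sequence of at most $K'(d,\eta)$ parallel Jacobi steps produces a matrix $A'$ with
$$N(A')\le\eta^2N(A).$$

*Proof.* Let $\zeta=\eta^2/8$ and $r_i=\sum_{j\ne i}|a_{ij}|^2$. Indices with $r_i=0$ can be ignored.

*Separating the scales.* If $r_j\le\zeta r_i/d$, then $|a_{ij}|^2\le\zeta r_i/d$. These entries and their transposes have mass at most $2\zeta N(A)$. Every other nonzero entry has $|\log r_i-\log r_j|\le\log(d/\zeta)$.

Group the numbers $\log r_i$ by a randomly shifted grid of mesh $L=\zeta^{-1}\log(d/\zeta)$. For some shift, the mass between groups is at most $3\zeta N(A)$. By Proposition 2.2(iv), the groups can be treated separately and in parallel.

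Consider a group of size $n'$, scaled so that $e^{-L}\le r_i\le1$. Put $\zeta'=\zeta e^{-L}$. It suffices to bring the off-diagonal mass of its principal submatrix down to $5\zeta'n'$.

*Removing large gaps.* Call a nonzero entry *far* if $|a_{ii}-a_{jj}|\ge M$. Split the far pairs into at most $2d$ matchings and rotate at these in turn, skipping zero pivots.

Each step diagonalizes the pivot blocks and conjugates the rest of the off-diagonal part, whose absolute row sums are initially at most $d$. By induction on the steps, for large $M$ all sines and diagonal shifts are $O_d(1/M)$. The result is therefore $A''+Z$, where $A''$ is the submatrix with its far entries deleted and $Z$ has absolute row sums $O_d(1/M)$. Choose $M=M(d,\eta)$ so that these sums are at most $\sqrt{\zeta'}$.

*Reduction to Theorem 3.3.* Group the diagonal entries of $A''$ by a randomly shifted grid of mesh $M/\zeta'$. For some shift, the mass of $A''$ between the new groups is at most $\zeta'n'$. That of $A''+Z$ is then at most $4\zeta'n'$.

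After subtracting a multiple of the identity, each new principal submatrix has absolute row sums at most $\Lambda=M/\zeta'+d+1$. Shifting and positive scaling do not change Jacobi rotations. Theorem 3.3, with $\nu=1$ and accuracy $\sqrt{\zeta'}/\Lambda$, leaves mass at most $\zeta'n'$ off the diagonals of these submatrices. ∎

**Corollary 3.5.** Let $\mathcal L$ be the Laplacian of any simple graph, possibly with unit quaternion gains. A number of parallel Jacobi steps depending only on $\eta$ suffices to reach $N\le\eta^2\|\mathcal L\|_F^2$.

*Proof.* Let $d_i$ be the degrees and $d=\lceil4/\eta^2\rceil$. The off-diagonal entries at vertices of degree above $d$ have mass at most $2\sum_{d_i>d}d_i\le2\|\mathcal L\|_F^2/d$. Apply Theorem 3.4, with accuracy $\eta/2$, to the principal submatrix on the other vertices. ∎

### 3.3. The three-step method for dual quaternion matrices

We keep the three steps of [4, Algorithm 3] and their types of rotation. We change the pivot order and the clustering rule, and compute all rotations of Step 2 from the same matrix. Let $\xi=1/\lceil13/\eta\rceil$.

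> **Algorithm 2: Sparse three-step Jacobi method for $A+B\varepsilon$**
>
> **Step 1.** Apply Theorem 3.3 to the standard part with accuracy $\xi^5$, transforming both parts.
>
> **Step 2.** Divide the real line into consecutive intervals of length $\xi^3$. Among their residue classes modulo $\xi^{-2}$, choose one that contains at most $\xi^2n$ diagonal entries of the standard part. Call its intervals *walls*. The indices whose diagonal entries lie between two consecutive walls form a *cluster*. Put $X_{pq}=b_{pq}/(a_{qq}-a_{pp})$ for $p,q$ in different clusters, and $X_{pq}=0$ otherwise. Transform by $I+X\varepsilon$.
>
> **Step 3.** In each cluster, apply Theorem 3.3 with accuracy $\xi^5/9$ to $\xi^4/9$ times the principal submatrix of the dual part, transforming both parts.

Since $\varepsilon^2=0$, the matrix $I+X\varepsilon$ is a product of commuting dual Givens matrices, one for each nonzero pair of $X$. In counting parallel steps we allow these factors as well.

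**Theorem 3.6.** Let $A+B\varepsilon$ be a dual quaternion Hermitian matrix with at most $d$ nonzero entries per row and $\|A\|,\|B\|\le1$. Let $0<\eta<1$. Algorithm 2 produces a unitarily similar matrix $A'+B'\varepsilon$ with
$$N(A')+N(B')\le\eta^2n .$$
It takes $O_{d,\eta}(1)$ parallel steps and $O_{d,\eta}(n)$ operations, whatever the gaps and multiplicities of the eigenvalues.

*Proof.* Write the matrix after Step 1 again as $A+B\varepsilon$. Both parts have norm at most one and $O_{d,\eta}(1)$ nonzero entries per row. Also $A=D+R$, where $D$ is the diagonal of $A$ and $\|R\|_F\le\xi^5\sqrt n$.

There are at most $4/\xi$ clusters. If cluster $I$ lies below cluster $J$, then
$$X_{IJ}=\int_0^\infty e^{tD_I}B_{IJ}e^{-tD_J}\,dt,$$
so $\|X_{IJ}\|\le\xi^{-3}$. Hence $\|X\|\le4\xi^{-4}$.

By (2.1), the new dual part is
$$(B+DX-XD)+(RX-XR).$$
The first bracket vanishes between different clusters. It agrees with $B$ in the rows and columns belonging to walls, where its mass is at most $2\xi^2n$. The second bracket has Frobenius norm at most $8\xi\sqrt n$. So the entries outside the diagonal cluster blocks have Frobenius norm at most $10\xi\sqrt n$.

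The new dual part has spectral norm at most $1+2\|X\|\le9\xi^{-4}$ and $O_{d,\eta}(1)$ nonzero entries per row. Thus Theorem 3.3 applies in Step 3, and $N(B')^{1/2}\le11\xi\sqrt n$.

Choose a diagonal matrix $D_0$ that is constant on each cluster and satisfies $\|D-D_0\|\le\xi$. The rotations of Step 3 commute with $D_0$. Hence $N(A')^{1/2}\le\|A-D_0\|_F\le2\xi\sqrt n$, which gives the error bound. The counts follow from Theorem 3.3 and the sparsity of $X$. ∎

**Remark 3.7.** The quantity $N(A')+N(B')$ is the squared numerator of the measure $R^t$ in [4, Section 4]. By the Hoffman–Wielandt inequality, the sorted diagonal of $A'$ gives the standard parts of the eigenvalues with root mean square error at most $\eta$. The dual parts of the eigenvalues depend discontinuously on $A$, and we claim no forward error bound for them.

## 4. Lower Bounds

### 4.1. Largest-entry and threshold pivoting

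Call a pivot sequence **greedy** if the modulus of every pivot exceeds half of the smallest value taken so far by $\max_{i\ne j}|a_{ij}|$. This includes Jacobi's rule with any tie-breaking, as used in [4, Algorithm 1] and in the serial method of [12]. For $\|A\|\le1$ it also includes [4, Algorithm 2] with initial threshold $1$ and threshold ratio at least $1/2$, in any scanning order.

**Theorem 4.1.** For every $n=4^{k+1}$, $k\ge1$, there is a real symmetric matrix with absolute row sums at most $1$ and at most $\log_2n$ nonzero entries per row, on which every greedy sequence needs at least $n^{3/2}/8$ rotations to reach $N\le10^{-6}n$.

By Theorem 3.3 with $\nu=1$, a different pivot order reaches this accuracy with $O(n)$ rotations.

*Proof.* Let $r=2^k$, $w_\ell=2^{-\ell-2}$ and $b=1/400$. Let $X_\ell$ be the permutation matrix that flips bit $\ell$ of an index in $\{0,1\}^k$. An *upper* or *lower cube* is a diagonal block
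$$\pm\tfrac12I+\sum_{\ell=1}^kw_\ell X_\ell ,$$
with the plus or minus sign respectively. Our matrix is the direct sum of two parts, each consisting of $r$ upper and $r$ lower cubes.

- In the first part, index $j$ of upper cube $i$ is joined to index $i$ of lower cube $j$ by an entry $b$.
- In the second part, upper cube $i$ is joined to lower cube $i$ by a single entry $4b$.

The order is $4r^2=n$, and the row bounds are clear. Any two cubes are joined by at most one entry.

*The first rotations spread the joining entries.* A *level $\ell$ vector* of a cube is a tensor product of $\ell$ vectors $(1,\pm1)/\sqrt2$ with a coordinate vector in the last $k-\ell$ bits. We claim that the method passes successively through the bases of level $0,1,\dots,k$, up to order and unit scalar factors.

Suppose that all current basis vectors have level $\ell-1$ or $\ell$, and some have level $\ell-1$. The latter come in pairs with equal diagonal entries, coupled by an entry of modulus $w_\ell$. Every other off-diagonal entry within a cube comes from a single $X_j$ with $j>\ell$, so its modulus is at most $w_\ell/2$. Entries between cubes have modulus at most $4b\,2^{-(\ell-1)}<w_\ell/2$.

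So the next pivot is one of these pairs, and its rotation produces two level $\ell$ vectors. This proves the claim.

At level $k$ the cubes are diagonal. Every upper diagonal entry exceeds every lower one by at least $1/2$. Put $a=4b/r$. The joining blocks of the second part now have $r^3$ entries above the diagonal, all of modulus $a$. The nonzero off-diagonal entries of the first part have modulus $a/4$.

*The next $r^3$ pivots are these $r^3$ positions.* We argue by induction, relabeling indices if necessary so that the rotations are those of Definition 2.1. Suppose that so far only distinct such positions have been used, and that all off-diagonal moduli have stayed at most $1.1a$.

The gaps remain at least $1/2$, so $t\le2.2a$. A rotation therefore changes any off-diagonal entry other than its pivot by at most $2t\cdot1.1a\le5a^2$. Each entry is affected by at most $2r$ rotations, for a total change of at most $10ra^2=a/10$.

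Thus the unused joining entries of the second part have moduli in $[0.9a,1.1a]$, and its other off-diagonal entries have moduli at most $a/10$. The first part is unchanged. A greedy pivot must exceed $0.45a$, so it is another unused joining entry. This completes the induction.

Throughout these rotations, the mass between the cubes of the first part remains $2r^2b^2=b^2n/2>10^{-6}n$. ∎

### 4.2. Dependence on the accuracy

No pivot order converges at a geometric rate per parallel step that is independent of $n$. The proof adapts the Chebyshev polynomial argument of Brooks and Lindenstrauss [3] to the Walsh baker matrix studied in [1].

**Proposition 4.2.** Let $0<\eta\le1/64$. For every sufficiently large power of two $n$, there is a real symmetric $A$ with $\|A\|\le1$ and at most four nonzero entries per row, for which reaching $N\le\eta^2n$ takes at least $1/(32\eta)-4$ parallel steps.

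*Proof.* Let $k=\lfloor1/(16\eta)\rfloor-1\ge3$ and $n=2^\ell$ with $\ell\ge2k+4$. Define an orthogonal matrix by
$$Ve_{x_1\dots x_\ell}=2^{-1/2}\sum_{y\in\{0,1\}}(-1)^{x_1y}e_{x_2\dots x_\ell y},$$
and let $A=(V+V^{-1})/2$. For $1\le j\le\ell$, the Chebyshev polynomial $T_j(A)=(V^j+V^{-j})/2$ has entries of modulus at most $2^{-j/2}$.

Let $F=T_k-T_{k+2}$. Since $F(\cos\theta)=2\sin\theta\sin((k+1)\theta)$, it is $4(k+1)$-Lipschitz on $[-1,1]$. The identity
$$F^2=1-T_2+\tfrac12T_{2k}-T_{2k+2}+\tfrac12T_{2k+4}$$
gives $\|F(A)\|_F\ge\sqrt n/2$.

Suppose that $K$ parallel steps give $U$ with $N(U^*AU)\le\eta^2n$. A Lipschitz function of Hermitian matrices has the same Lipschitz constant in the Frobenius norm. Comparing $U^*AU$ with its diagonal gives $N(U^*F(A)U)^{1/2}\le\sqrt n/4$.

So some column $u$ of $U$ has $|u^*F(A)u|\ge1/4$. It has at most $2^K$ nonzero entries, whence $|u^*F(A)u|\le2^{K+1-k/2}$. Thus $K\ge k/2-3\ge1/(32\eta)-4$. ∎

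## 5. Final Remarks

At any fixed accuracy in the off-diagonal Frobenius norm, Jacobi's method needs only $O(n)$ rotations on matrices with boundedly many entries per row (Theorem 3.4). The three-step method has the same property for such dual quaternion Hermitian matrices of bounded norm (Theorem 3.6). The largest-entry rule is optimal for a single rotation, but it can lose a factor of order $\sqrt n$ against the best order (Theorem 4.1).

These results concern the dependence on $n$, and we do not propose Algorithm 1 for practical use. Our bound on $K(\nu,\eta)$ is a tower of exponentials of height $O(\eta^{-62})$, while Proposition 4.2 gives only order $1/\eta$. We do not know whether a polynomial bound is possible with annihilating rotations. We also do not know whether greedy pivoting can need order $n^2$ rotations on matrices with a bounded number of entries per row.
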